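# On Sliding Modes and Optimal Control of Hybrid Systems with Nonexpansive Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Filippov's theory of sliding modes is extended to hybrid control systems with autonomous and controlled jumps, which may be nonsmooth and may change the dimension of the state space. The vector fields are assumed to be Lipschitz, and the jump maps to be nonexpansive in Euclidean norms with bounded orbits. Neither transversality nor a bound on the number of switchings is required. The limits of executions whose switching conditions hold with vanishing tolerance are characterized exactly, in ordinary time, by a variational inequality. Their modes are the idempotent limits of compositions of jumps, and the motion in a fixed mode is a projected dynamical system on a convex set. A pointwise Hamiltonian inequality is necessary and sufficient for these limits to exist over every horizon from every state of the flow domain. Feasible optimal control problems have solutions in this class, and the value function is the least supersolution of the corresponding inequality, even without switching costs.

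## I. Introduction

The Hybrid Minimum Principle (HMP) describes optimal trajectories which pass through a specified finite sequence of discrete states [1]–[4]. The formulation of Pakniyat and Caines [1] admits autonomous and controlled jumps together with changes of dimension. It presupposes an optimal trajectory which meets the switching manifolds transversally and switches finitely often. Such a trajectory need not exist, since optimal motions can have accumulating switchings [5], [6].

This paper addresses three questions which therefore precede the HMP. Which motions arise when the number of jumps tends to infinity? When can these motions be continued over the whole horizon? Does the optimal control problem have a solution among them, and how is its value determined?

In the absence of jumps the answers rest on convexification [7]–[9]. For systems with jumps, one approach uses hybrid time, in which every jump advances a counter. Limits of perturbed solutions are characterized in that setting by Sanfelice, Goebel and Teel [10], and viability by Aubin et al. [11]. A Zeno solution then counts as complete, and so nothing is asserted about the times which follow it. Hybrid dynamic programming usually excludes the difficulty by positive switching costs and separation hypotheses [12], [13].

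A second approach constructs particular continuations. Johansson et al. [14] regularize examples and find that different regularizations may disagree. Ames et al. [15] attach a constrained mode to Lagrangian systems, and Dashkovskiy and Feketa [16] restart solutions from their limit points. Closest to the present work, Westenbroek, Gonzalez and Sastry [17] define hybrid Filippov solutions for invertible resets and non-overlapping guards. Limits of periodic switching with linear jumps are computed in [18], [19].

The paper is arranged as follows. Sections II and III introduce the systems and the optimal control problems. The essential hypothesis is that jumps do not increase Euclidean distances. It holds for identity jumps, resets to zero, projections on convex sets and, in energy coordinates with constant inertia, clutch engagements and frictionless impacts. The main result, in Section IV, identifies all limits of executions with vanishing tolerance and shows that every trajectory so described can be realized. Section V gives a finite list of sliding laws when there are finitely many events and the jumps dissipate energy. Section VI answers the other two questions by means of a Hamiltonian minimization over the discrete and continuous inputs. Sections VII and VIII contain examples.

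Several ideas are borrowed. The variational inequality is modelled on Bénilan's integral solutions [20]. The appearance of normal cones in limits of repeated projections is classical [21], [22]. The realization and continuation arguments adapt the extremal shift of Krasovskii and Subbotin [23] and its proximal form [24]. The use of idempotents to describe infinitely fine products is suggested by Shelah's work on additive colourings [25].

Two limitations should be noted. As in Filippov's theory, the limits include motions which are not limits of executions with zero tolerance. Also, the minimization condition is obtained in feedback form, and no adjoint equation is claimed.

## II. Hybrid Systems

**Definition 1.** A *hybrid system* consists of a finite set $Q$ of locations, the state space $X=\coprod_{q\in Q}\mathbb R^{n_q}$, a possibly infinite set $\Sigma$ of events $\sigma:q\to p$, and the following data.

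**A0:** Each location has a nonempty compact control set $U_q\subset\mathbb R^{m_q}$ and a continuous vector field $f_q(x,u)$, which is $L$-Lipschitz in $x$. It also has a closed flow domain $C_q\subset\mathbb R^{n_q}$, and $C:=\coprod_q C_q$. Each event $\sigma:q\to p$ has a nonempty closed switching set $M_\sigma\subset\mathbb R^{n_q}$ and a jump map $\xi_\sigma:\mathbb R^{n_q}\to\mathbb R^{n_p}$.

**A1:** In the Euclidean norms, $|\xi_\sigma(x)-\xi_\sigma(y)|\le|x-y|$. Moreover $\sup_w|\xi_w(0)|<\infty$, where $\xi_w$ is the composition of the jumps along a path $w=\sigma_k\cdots\sigma_1$ of consecutive events. □

An event is *controlled* if $M_\sigma=\mathbb R^{n_q}$ and *autonomous* otherwise. Switchings are forced by the flow domains.

If $\Sigma$ is finite and the Lipschitz constants of the jumps have product at most one around every cycle, the first part of A1 holds after the norms are rescaled. The second part is harmless for executions confined to a ball, since each jump may be composed with the projection on that ball.

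The *defect* of a path at a state is

$$d_w(x)=\min\Big\{1,\ \max_{1\le j\le k}\operatorname{dist}\big(\xi_{\sigma_{j-1}\cdots\sigma_1}(x),M_{\sigma_j}\big)\Big\},$$

and the empty path has $(\xi_w,d_w)=(\mathrm{id},0)$.

**Definition 2.** The set $\mathcal S(q,p)$ of *transitions* is the closure, under locally uniform convergence, of the pairs $(\xi_w,d_w)$ of all paths from $q$ to $p$. Put $\mathcal S=\coprod\mathcal S(q,p)$. For $a=(\xi_a,d_a)$ we write $ax=\xi_a(x)$. Consecutive transitions are composed by

$$ba=\big(\xi_b\circ\xi_a,\ \max\{d_a,d_b\circ\xi_a\}\big).\tag{1}$$

□

Both components of a transition are 1-Lipschitz. By the Arzelà–Ascoli theorem $\mathcal S$ is compact and metrizable. Composition is associative and continuous.

**Definition 3.** Let $0\le\delta<1$. A *$\delta$-execution* is a finite succession of arcs of $\dot x=f_q(x,u)$, with measurable controls, joined by jumps. Each jump $\xi_\sigma$ starts within distance $\delta$ of $M_\sigma$. Arcs may have zero duration, and those of positive duration stay within distance $\delta$ of $C_q$.

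A *$\delta$-chain* is defined in the same way, except that its arcs are joined by transitions $a$, applied at states where $d_a\le\delta$. □

The tolerance $\delta$ accounts for delay, hysteresis and errors in detecting the switching sets. The values of $\xi_\sigma$ near $M_\sigma$ are thus part of the model. Replacing transitions by nearby paths approximates any $\delta$-chain arbitrarily well by $\delta'$-executions, for every $\delta'\in(\delta,1)$.

At a switching instant $t$, one of the states assumed at that instant is designated $x(t)$. It is the first one at the initial time and the last one at the final time. Its location is $q(t)$, and $G(t,s)$ denotes the product of the transitions between $x(s)$ and $x(t)$. The letter $\kappa$ denotes constants which do not depend on the switchings.

**Lemma II.1.** *For a $\delta$-chain on $[0,T]$, for $s\le t$ and $z\in\mathbb R^{n_{q(s)}}$,*

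$$|x(t)-G(t,s)z|^2\le|x(s)-z|^2+2\int_s^t\big\langle f_{q(r)}(x(r),u(r)),\,x(r)-G(r,s)z\big\rangle\,dr.\tag{2}$$

*There is a constant $\kappa$, depending only on the system, on $T$ and on a bound for $|x(0)|$, which bounds all states of the chain and satisfies*

$$|x(t)-G(t,s)x(s)|\le\kappa(t-s),\qquad d_{G(t,s)}(x(s))\le\delta+\kappa(t-s).\tag{3}$$

*If the initial state and, by a linear change of time, the duration are altered by at most $\epsilon\le1$ while the inputs are retained, then all states and the tolerance change by at most $\kappa\epsilon$.*

*Proof.* Along an arc $G(r,s)z$ is constant, and a transition does not increase $|x(r)-G(r,s)z|$. This gives (2). It also shows that this distance grows by at most $\int|f|\,dr$.

With $s=0$ and $z=x(0)$, boundedness follows from A1 and Gronwall's inequality. With $z=x(s)$ we obtain the first estimate in (3), including at the state preceding each transition. The second estimate follows from (1), because defects are 1-Lipschitz. The last assertion is Gronwall's inequality for the distance between the two chains. □

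**Definition 4.** A *sliding mode* is a transition $e\in\mathcal S(q,q)$ with $ee=e$. Its state set is $K_e=\{x:ex=x\}$. Its control set $\mathcal A_e$ consists of the pairs $(\alpha,u)\in\mathcal S(q,p)\times U_p$, $p\in Q$, such that

$$\alpha e=\alpha,\qquad\beta\alpha=e\quad\text{for some }\beta\in\mathcal S(p,q).\tag{4}$$

□

Replacing $\beta$ by $e\beta$, we always assume that $e\beta=\beta$. The pair $(\alpha,u)$ represents a visit to the location $p$ which can be undone instantaneously. The empty paths make the original locations into sliding modes, and $(e,u)\in\mathcal A_e$ for every $u\in U_q$.

The set $K_e$ is closed and convex, being the fixed point set of a nonexpansive map of a Euclidean space. By (4), $\alpha$ is an isometry on $K_e$, and hence is affine there. Let $\Lambda_\alpha$ be its linear part, extended by zero on the orthogonal complement of $K_e-K_e$. For $x,z\in K_e$ put

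$$\phi_{\alpha,u}(x,z):=\langle f_p(\alpha x,u),\alpha x-\alpha z\rangle=\langle\Lambda_\alpha^Tf_p(\alpha x,u),x-z\rangle.\tag{5}$$

**Definition 5.** A *completed input* on $[0,T]$ is a pair $(G,\nu)$ with the following properties. The transitions $G(t,s)\in\mathcal S(q(s),q(t))$ depend in a Borel manner on $s\le t$ and satisfy

$$G(t,r)G(r,s)=G(t,s),\qquad s\le r\le t.\tag{6}$$

In particular $e_t:=G(t,t)$ is a sliding mode. The $\nu_t$ form a Borel family of probability measures on the sets $\mathcal A_{e_t}$.

A *response* to this input is a bounded Borel function $x(t)\in K_{e_t}$ such that, for all $s\le t$ and $z\in K_{e_s}$,

$$|x(t)-G(t,s)z|^2\le|x(s)-z|^2+2\int_s^t\!\!\int\phi_{\alpha,u}\big(x(r),G(r,s)z\big)\,d\nu_r\,dr.\tag{7}$$

The input and the response form a *completed execution* if, for some $\kappa$,

$$d_{G(t,s)}(x(s))\le\kappa(t-s)\ \text{ for all }s\le t,\qquad\alpha x(t)\in C\ \ \ d\nu_t\,dt\text{-a.e.}\tag{8}$$

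□

Taking $z=x(s)$ in (7), and then the supremum of its left side over $[s,t]$, shows that every response satisfies the first estimate in (3).

**Definition 6.** Executions $(x_N,u_N)$ *converge* to a completed execution if $x_N(t)\to x(t)$ on a dense set of times containing $0$ and $T$, and if for every continuous $\psi$

$$\int_0^T\psi(t,x_N(t),u_N(t))\,dt\ \longrightarrow\ \int_0^T\!\!\int\psi(t,\alpha x(t),u)\,d\nu_t\,dt.\tag{9}$$

□

## III. Hybrid Optimal Control Problems

### A. Mayer Problem

Let $\mathcal R$ be the set of limits $(\tau,x,x')$ of the duration, initial state and final state of $\delta_N$-executions with $\delta_N\to0$. This set is closed. By Lemma II.1 the executions may be taken to have duration exactly $\tau$ and initial state exactly $x$.

**Definition 7.** For a lower semicontinuous terminal cost $g:X\to\mathbb R\cup\{+\infty\}$, the *value function* is

$$V(t,x)=\inf\{g(x'):(T-t,x,x')\in\mathcal R\}.\tag{10}$$

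The problem is *feasible* from $(t,x)$ if $V(t,x)<\infty$. □

Since $\mathcal R$ is closed and final states are locally bounded, $V$ is lower semicontinuous and a finite infimum in (10) is attained. Also

$$V(T,x)=\min\{g(ax):d_a(x)=0\}.$$

For real-valued continuous $g$, the value is the limit as $\delta\downarrow0$ of the infimal cost of $\delta$-executions. If in addition all events are controlled and $C=X$, it is the ordinary infimum over all finite switching sequences.

### B. Bolza Problem

Running costs $l_q(x,u)$ which are continuous, and Lipschitz in $x$ uniformly in $u$, are included through an additional coordinate. This coordinate integrates $l_q$ and is unchanged by jumps, so that A0 and A1 remain valid.

## IV. The Sliding Mode Theorem

For a closed convex set $K$ and $x\in K$, let $\Pi_K(x,\cdot)$ denote the projection on the tangent cone of $K$ at $x$.

**Theorem IV.1.** *Let A0 and A1 hold, and let $T>0$.*

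*(i) Every sequence of $\delta_N$-executions on $[0,T]$ with $\delta_N\to0$ and bounded initial states has a subsequence which converges to a completed execution.*

*(ii) Every completed execution is the limit of such a sequence with the same initial state. Tolerance $O(\sqrt h)$ suffices when events are permitted only at the points of a partition of mesh $h$.*

*(iii) A completed input has at most one response with a given initial state.*

*(iv) On an interval where $G\equiv e$, a function $x$ with values in $K_e$ is a response if and only if it is Lipschitz and, almost everywhere,*

$$\dot x=\Pi_{K_e}\Big(x,\ \int\Lambda_\alpha^Tf_p(\alpha x,u)\,d\nu_t\Big).\tag{11}$$

*Proof.* In part A the limiting discrete input is constructed. In part B we show that, at all but countably many instants, every intermediate stage of this input can be undone as in (4). Part C passes to the limit in (2) and proves (i). Part D proves (ii) and (iii), and part E proves (iv).

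We use the following selection fact. A sequence of Borel maps into a compact metric space has a pointwise convergent subsequence whose indices are Borel functions of the argument. To obtain it, fix finite covers by balls of radius $2^{-j}$, and at stage $j$ keep the first ball containing infinitely many of the remaining terms.

### A. The limiting discrete input

Fix a countable dense set $D\subset[0,T]$ containing $0$ and $T$. After diagonal extraction, $x_N(t)\to x(t)$ and $G_N(t,s)\to G(t,s)$ for all $s\le t$ in $D$. Then (6), and (3) with $\delta=0$, hold on $D$.

For $r\notin D$ choose $s_k\uparrow r$ in $D$. By the selection fact, we may arrange in a Borel manner that the limits

$$G(r,s):=\lim_kG(s_k,s),\qquad G(t,r):=\lim_kG(t,s_k)$$

exist for all $s<r<t$ with $s,t\in D$. After a further extraction, so does

$$e_r:=\lim_kG(r,s_k).$$

Continuity of composition gives, for $s\le s'<r<t'\le t$ in $D$,

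$$G(r,s')G(s',s)=G(r,s),\quad G(t,t')G(t',r)=G(t,r),\quad G(t,r)G(r,s)=G(t,s).$$

Taking $s'=s_k$ in the first identity yields $e_rG(r,s)=G(r,s)$, and hence $e_re_r=e_r$. Taking $s=s_k$ in the third yields $G(t,r)e_r=G(t,r)$.

Set $G(r,r)=e_r$. For $r<r'$ outside $D$, set $G(r',r)=G(r',t)G(t,r)$ with any $t\in D\cap(r,r')$. The identities above show that this does not depend on $t$ and that (6) holds for all times. The resulting $G$ is Borel.

By (3), the limit

$$x(r):=\lim_{s\uparrow r,\ s\in D}G(r,s)x(s)$$

exists for $r\notin D$ and belongs to $K_{e_r}$. The function $x$ is bounded and Borel, and the first estimate in (3) extends to all $s\le t$.

For $s'\le s\le t\le t'$ with $s',t'\in D$, formula (1) gives

$$d_{G(t,s)}\big(G(s,s')x(s')\big)\le d_{G(t',s')}(x(s'))\le\kappa(t'-s').$$

Letting $s'\to s$ and $t'\to t$ proves the first condition in (8).

### B. Reversibility of the intermediate stages

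A *cut* at $r\notin D$ is a location $p$ together with transitions $\alpha_s\in\mathcal S(q(s),p)$ and $\beta_t\in\mathcal S(p,q(t))$, indexed by $s<r<t$ in $D$, such that

$$\alpha_{s'}G(s',s)=\alpha_s\quad(s\le s'<r),\qquad\beta_t\alpha_s=G(t,s).$$

Let $\alpha$ be a cluster point of $\alpha_{s_k}$. Passing to the limit gives

$$\alpha_s=\alpha G(r,s),\qquad\alpha e_r=\alpha,\qquad G(t,s)=\beta_t\,\alpha\,G(r,s).\tag{12}$$

We claim that, outside a countable set of instants $r$, every such $\alpha$ satisfies (4) with $e=e_r$.

Let $J(r)$ be the closure of the set of products $aG(t,s)b$, where $a,b\in\mathcal S$ and $s<r<t$ lie in $D$. Fix a countable base of $\mathcal S$. For a member $O$ of this base put

$$Z_O=\{r\notin D:J(r)\cap O=\emptyset\}.$$

Suppose that $e_r\notin J(r)$. Choose $O$ containing $e_r$ with $r\in Z_O$, and then $s<r$ in $D$ with $G(r,s)\in O$. For every $r'\in(s,r)\setminus D$ we have $G(r,s)\in J(r')$, by (6) applied at a point of $D\cap(r',r)$. Thus $(s,r)\cap Z_O=\emptyset$. A subset of the line has only countably many points which are isolated from the left. Consequently $e_r\in J(r)$ for all but countably many $r$.

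Consider an instant with $e:=e_r\in J(r)$. The set of products $a\alpha b$ is compact, so by (12) it contains $J(r)$. Hence $e=a\alpha b$ for some $a,b$. Therefore $e=\gamma\gamma'$, where

$$\gamma=ea\alpha,\qquad\gamma'=ebe.$$

These two elements belong to the compact monoid $e\mathcal S(q(r),q(r))e$, whose unit is $e$.

In a compact monoid $\gamma\gamma'=e$ implies $\gamma'\gamma=e$. Indeed, choose increasing $k_j$ along which $\gamma^{k_j}$ and $\gamma'^{k_j}$ converge. The product of their limits is $e$, so

$$\gamma^{k_{j+1}-k_j}=\gamma^{k_{j+1}}\gamma'^{k_j}\longrightarrow e.$$

A cluster point of $\gamma^{k_{j+1}-k_j-1}$ is then a left inverse of $\gamma$, and it must equal the right inverse $\gamma'$.

Thus $\beta=ebea$ satisfies $\beta\alpha=e$, which proves the claim.

### C. The limiting dynamics

Let $c_N(r)\in\mathcal S^D$ have the components $G_N(r,s)$ for $s<r$ and $G_N(t,r)$ for $t\ge r$. The maps

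$$r\mapsto\big(r,x_N(r),u_N(r),c_N(r)\big)$$

take values in a compact metric space. Along a subsequence, the images of Lebesgue measure under these maps converge weakly to a measure, which we disintegrate as $d\mu_r\,dr$.

A point $(r,\bar x,u,c)$ of its support is a limit of values taken at non-switching instants. If $r\notin D$, it follows that $c$ is a cut at $r$, that $\bar x\in C$, and that

$$|\bar x-\alpha_sx(s)|\le\kappa(r-s)\qquad(s<r,\ s\in D).$$

Select $\alpha$ in (12) as a Borel function of the point. Then

$$\bar x=\lim_k\alpha G(r,s_k)x(s_k)=\alpha x(r).$$

Let $\nu_r$ be the distribution of $(\alpha,u)$ under $\mu_r$. By part B it is carried by $\mathcal A_{e_r}$ for almost every $r$. On the remaining Borel null set take a point mass with $\alpha=e_r$. The second condition in (8) and the convergence (9) follow.

For $s<t$ in $D$, the integrand in (2) is a continuous function of $(x_N(r),u_N(r),c_N(r))$. Its limit is $\langle f_p(\bar x,u),\bar x-\alpha_sz\rangle$, which by (12) is $\phi_{\alpha,u}(x(r),G(r,s)z)$. Hence (7) holds for these times.

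For arbitrary $s<t$, apply it on $[s',t']\subset(s,t)$, with $s',t'\in D$ and the test point $G(s',s)z$. By (3),

$$|x(s')-G(s',s)z|\le|x(s)-z|+\kappa(s'-s),$$

$$|x(t)-G(t,s)z|\le|x(t')-G(t',s)z|+\kappa(t-t').$$

Letting $s'\downarrow s$ and $t'\uparrow t$ proves (7). The case $s=t$ is trivial, and (i) is established.

### D. Realization and uniqueness

Consider a completed execution and a partition $0=t_0<\dots<t_N=T$ of mesh $h$. We construct a chain with one arc in each interval and with states $y_k\in K_{e_{t_k}}$, starting from $y_0=x(0)$. The bound on states in Lemma II.1 does not use the tolerance, so this chain is bounded independently of the partition.

Fix a compact set containing all triples $(t,x,u)$ which occur below. Let $\Psi$ be a continuous map from this set into $\ell^2$ whose components span a dense subspace of its continuous functions. The error in (9) will be recorded by vectors $m_k\in\ell^2$, with $m_0=0$.

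Write $[s,t]=[t_k,t_{k+1}]$, $\tau=t-s$ and $z(r)=G(r,s)y_k$. Define

$$\chi(r,\alpha,u)=\phi_{\alpha,u}(x(r),z(r))+\big\langle m_k,\Psi(r,\alpha x(r),u)\big\rangle.$$

A bar denotes the mean with respect to $\tau^{-1}d\nu_r\,dr$ on $[s,t]$. Choose $(r,\alpha,u)$ such that

$$(\alpha,u)\in\mathcal A_{e_r},\qquad\alpha x(r)\in C,\qquad\chi(r,\alpha,u)\ge\bar\chi.\tag{13}$$

This is possible because the first two conditions hold almost everywhere. Take $\beta$ as in (4).

The chain applies $\alpha G(r,s)$, follows $f_p(\cdot,u)$ for time $\tau$, and then applies $G(t,r)\beta$. Its arc ends at

$$\hat z=\alpha z(r)+\tau f_p(\alpha z(r),u)+O(\tau^2).$$

Put $z'=\beta\hat z\in K_{e_r}$. Then $y_{k+1}=G(t,r)z'$ and $|z'-z(r)|\le\kappa\tau$. Finally set

$$m_{k+1}=m_k+\tau\big[\bar\Psi-\Psi(r,\alpha x(r),u)\big].$$

Let $\Phi(r')=\int\phi_{\alpha',u'}(x(r'),z(r'))\,d\nu_{r'}(\alpha',u')$. We have

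$$\begin{aligned}
|x(r)-z(r)|^2&\le|x(s)-y_k|^2+2\int_s^r\Phi,\\
|x(r)-z'|^2&\le(1+2L\tau)|x(r)-z(r)|^2-2\tau\,\phi_{\alpha,u}(x(r),z(r))+\kappa\tau^2,\\
|x(t)-y_{k+1}|^2&\le|x(r)-z'|^2+2\int_r^t\Phi+\kappa\tau^2.
\end{aligned}$$

The first inequality is (7). For the second, $\beta\alpha x(r)=x(r)$ gives $|x(r)-z'|\le|\alpha x(r)-\hat z|$, and we expand the square. The third is (7) with the test point $z'$, whose images stay within $\kappa\tau$ of $z(\cdot)$.

Adding these inequalities and expanding $|m_{k+1}|^2$, we find that $E_k=|x(t_k)-y_k|^2+|m_k|^2$ satisfies

$$E_{k+1}\le(1+2L\tau)E_k+2\tau\big[\bar\chi-\chi(r,\alpha,u)\big]+\kappa\tau^2.$$

By (13) and the discrete Gronwall inequality,

$$E_k\le\kappa h\qquad(0\le k\le N).\tag{14}$$

Each arc is therefore within $\kappa\sqrt h$ of the corresponding point $\alpha x(r)\in C$. The two transitions of a step have product $G(t,s)$. By (1) and (8), their defects at $x(s)$ and at $\alpha G(r,s)x(s)$, respectively, are at most $\kappa\tau$. The chain applies them within $\kappa\sqrt h$ of these points. It is thus a $\kappa\sqrt h$-chain.

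By (14) and uniform continuity, the integral of $\Psi$ along the chain tends to $\iint\Psi(t,\alpha x(t),u)\,d\nu_t\,dt$. Taking nested partitions with $h\to0$, and replacing transitions by sufficiently close paths, proves (ii).

The recursion for $E_k$ used only (7). Given two responses with the same input and initial state, take for $\chi$ the sum of their two $\phi$ terms, and for $E_k$ the sum of their squared distances to $y_k$. Omit the condition $\alpha x(r)\in C$ from (13). Then (14) holds again. Since any instant can be made a partition point, the two responses coincide. This proves (iii).

### E. A fixed sliding mode

Let $G\equiv e$, and let $F$ denote the integral in (11). A response is Lipschitz by (3). Differentiating (7) for a countable dense set of test points and using (5) gives, almost everywhere,

$$\langle\dot x-F,\,x-z\rangle\le0\qquad\text{for all }z\in K_e.\tag{15}$$

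Thus $F-\dot x$ lies in the normal cone of $K_e$ at $x$. Both $\dot x$ and $-\dot x$ are tangent to $K_e$, so $\dot x$ is orthogonal to this cone. Hence $\dot x=\Pi_{K_e}(x,F)$. Conversely, (11) implies (15), which integrates to (7). □

In (11) the jump laws enter only through $K_e$ and the isometries on it. This is not true for arbitrary norms. The maps $(x_1,x_2)\mapsto(x_1\pm x_2,0)$ are nonexpansive in the $\ell^1$ norm and have the same fixed points, but their rapid repetition gives the different velocities $f^{(1)}\pm f^{(2)}$.

## V. Dissipative Jumps

The sliding modes can be listed explicitly when every jump which changes the state loses energy.

**A2:** The set $\Sigma$ is finite, all $n_q$ are equal, $\xi_\sigma(0)=0$, and $|\xi_\sigma(x)|<|x|$ whenever $\xi_\sigma(x)\ne x$. □

Locations of lower dimension are represented here by flow domains lying in subspaces. For a possibly empty closed path $w$, let $Q_w$ be its set of locations, $K_w$ the set of common fixed points of its jumps, and $M_w$ the intersection of its switching sets. Only finitely many such triples occur.

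**Corollary V.1.** *Let A0–A2 hold. At almost every instant a completed execution is differentiable and satisfies, for some closed path $w$,*

$$x\in K_w\cap M_w,\qquad\dot x\in\Pi_{K_w}\Big(x,\ \operatorname{co}\{f_p(x,u):p\in Q_w,\ x\in C_p,\ u\in U_p\}\Big).\tag{16}$$

*Conversely, every Lipschitz solution of (16) with a fixed $w$ is the state of a completed execution.*

*Proof.* Each $a\in\mathcal S$ is a limit of paths with a common event set $I$. If all jumps in $I$ fix $x$, then $ax=x$, and $d_a(x)=0$ exactly when $x\in M_\sigma$ for all $\sigma\in I$. Otherwise, the first jump which moves $x$ acts on $x$ itself, and so

$$|ax|\le|x|-\eta(x),\qquad\eta(x):=\min\{|x|-|\xi_\sigma(x)|:\xi_\sigma(x)\ne x\}>0.\tag{17}$$

It follows that $K(a):=\{x:|ax|=|x|\}$ is the common fixed point set of $I$. It takes finitely many values, and $K(ba)=K(a)\cap K(b)$. In particular, every $\alpha$ in (4) is the identity on $K_e$.

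For $0<r<T$, the set $K(G(t,s))$ has a constant value $K^*(r)$ for all $s<r<t$ sufficiently close to $r$. Since $K^*(t)\supset K^*(r)$ for $t$ near $r$, the level sets of $K^*$ are Borel. Let $Z$ be one of the finitely many level sets of $(q,K^*)$, with $K^*=K$ on $Z$. Remove from $Z$ its right-isolated points and the discontinuities of the nonincreasing function $|x(t)|-\kappa t$. Only countably many points are removed. Call the remainder $Z'$.

For $r\in Z'$ we have $K(G(t,r))=K$ for all $t>r$ close to $r$, because $(r,t)$ meets $Z$. Then (3), (17) and the continuity of $|x|$ at $r$ give $x(r)\in K$.

In a neighbourhood of any point of $Z$, all $G(t,s)$ fix $K$ pointwise. There

$$|x(t)-x(r)|\le\kappa(t-r)\qquad(r\in Z',\ t\ge r).$$

Thus $x|_{Z'}$ is locally Lipschitz. The same estimate shows that $x$ is differentiable at every density point of $Z'$ at which a local Lipschitz extension of $x|_{Z'}$ is differentiable. Almost every $r\in Z'$ is such a point and is also a Lebesgue point of $F(t)=\int f_p(x(t),u)\,d\nu_t$. Differentiating (7) with $z\in K$, as in part E, gives $\dot x(r)=\Pi_K(x(r),F(r))$.

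It remains to find $w$. Choose $t_k\downarrow r$ in $Z$ such that all $G(t_k,r)$ are limits of closed paths with the same event set. These paths have fixed point set $K$. Their defect at $x(r)$ does not depend on $k$, and so it vanishes by (8).

For each location $p$ occurring in $\mathcal A_{e_r}$, approximating $\alpha$ and $\beta$ gives a closed path through $q(r)$ and $p$. It has fixed point set $K_{e_r}\supset K$ and zero defect at $x(r)$. Concatenating one path of the first kind with one for each such $p$ gives $w$ in (16).

Conversely, the cluster points of the powers of $w$ form a compact semigroup, which contains an idempotent $e=\lim w^{k_j}$. Here $K_e=K_w$ and $d_e=0$ on $K_w\cap M_w$. If $w=w_2w_1$ and $w_1$ ends at $p$, then $\alpha=w_1e$ satisfies (4), with $\beta$ a cluster point of $w^{k_j-1}w_2$. Filippov's measurable selection lemma supplies $\nu_t$, and Theorem IV.1(iv) applies. □

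For identity jumps, (16) is Filippov's convexification. For a single projection on a convex set, it is the associated projected dynamical system.

## VI. Continuation and Hamiltonian Minimization

Define the Hamiltonians $H_p(x,\lambda,u)=\langle\lambda,f_p(x,u)\rangle$. For $y\in\mathbb R^{n_q}$ put $\rho(y)=\operatorname{dist}(y,C_q)$.

**Definition 8.** A state $y$ is *settled* if, for some $\delta$ with $\rho(y)<\delta<1$, every transition $a$ with $d_a(y)\le\delta$ satisfies $\rho(ay)\ge\rho(y)$.

The domain $C$ satisfies the *minimization condition* if, for every settled $y$ and every point $x\in C$ nearest to $y$,

$$\min\big\{H_p(ax,\,ay-ax,\,u):\ d_a(x)=0,\ ax\in C_p,\ u\in U_p\big\}\le0.\tag{18}$$

□

The minimum is taken over all target locations $p$, transitions $a$ and controls $u$. The condition involves only instantaneous transitions and values of the vector fields.

**Theorem VI.1.** *Under A0 and A1 the following are equivalent.*

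*(a) From every state of $C$ there are $\delta$-executions of every duration, for every $\delta\in(0,1)$.*

*(b) From every state of $C$ there are completed executions of every positive duration.*

*(c) The domain $C$ satisfies the minimization condition.*

*Proof.* Statements (a) and (b) are equivalent by Theorem IV.1.

### A. Necessity

Let $y$, $\delta$ and $x$ be as in Definition 8. We use only that $\epsilon$-executions of some fixed positive duration start from $x$ for every $\epsilon>0$.

Suppose that (18) fails. By compactness there is $\eta>0$ such that $H_p(ax,ay-ax,u)\ge\eta$ for all $u$ whenever $d_a(x)\le\eta$ and $\rho(ax)\le\eta$.

Take an $\epsilon$-execution from $x$ on $[0,t]$ and discard its jumps at time $t$, so that $\rho(x(t))\le\epsilon$. For small $t$ and $\epsilon$, (3) shows that the preceding bound applies to $a=G(r,0)$ for almost every $r\le t$. With $z=y$, the integrand in (2) is then at most $-\eta+\kappa t\le-\eta/2$. Hence

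$$|x(t)-G(t,0)y|^2\le\rho(y)^2-\eta t.$$

Also $d_{G(t,0)}(y)\le\rho(y)+\epsilon+\kappa t\le\delta$. Since $y$ is settled,

$$\rho(y)\le\rho(G(t,0)y)\le\sqrt{\rho(y)^2-\eta t}+\epsilon.$$

Fixing $t>0$ and letting $\epsilon\to0$ gives a contradiction.

### B. Sufficiency

Fix $T$, $\delta$ and $y_0\in C$, and let $h=T/N$. Given $y_k$ with $\rho(y_k)<\delta$, proceed as follows.

1. Choose $b$ minimizing $\rho(by_k)$ over the compact set $\{b:d_b(y_k)\le\delta\}$, and put $y=by_k$.
2. Choose $x\in C$ nearest to $y$, and a minimizing pair $(a,u)$ in (18).
3. Apply $a$ to $y$, and follow $f_p(\cdot,u)$ for time $h$ to obtain $y_{k+1}$.

By (1), $y$ is settled and $\rho(y)\le\rho(y_k)$. Moreover $d_a(y)\le|y-x|<\delta$. On the arc $y(\tau)$, $0\le\tau\le h$, inequality (18) gives

$$\begin{aligned}
\rho(y(\tau))^2\le|y(\tau)-ax|^2&\le|ay-ax|^2+2\tau\langle ay-ax,f_p(ay,u)\rangle+\kappa\tau^2\\
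&\le(1+2L\tau)\rho(y_k)^2+\kappa\tau^2.
\end{aligned}$$

Thus $\rho^2\le\kappa h$ along all arcs, with $\kappa$ independent of $h$ and $\delta$. If $\kappa h<\delta^2$, the construction continues up to time $T$ and produces a $\delta$-chain. Since $\delta$ is arbitrary, (a) follows. □

**Corollary VI.2.** *Let A0 and A1 hold. Suppose that for each $x\in C$ there are $a$ and $u$ such that $d_a(x)=0$, $ax\in C_p$, and $f_p(ax,u)$ lies in the contingent cone of $C_p$ at $ax$. Then (a)–(c) hold.*

*Proof.* If $y$ is settled and $x$ is nearest to it, then $d_a(y)\le\rho(y)$. Hence $\rho(ay)\ge|y-x|\ge|ay-ax|$, so $ax$ is nearest to $ay$. The vector $ay-ax$ therefore has nonpositive product with every contingent direction at $ax$. □

We now return to the optimal control problem. Extend the state to $(t,x,c)$, where $\dot t=1$, $\dot c=0$, and the jumps fix $t$ and $c$.

**Definition 9.** A lower semicontinuous function $W:[0,T]\times C\to\mathbb R\cup\{+\infty\}$ is a *supersolution* if

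$$W(T,x)\ge\min\{g(ax):d_a(x)=0\}$$

and its epigraph, taken as the flow domain of the extended system, satisfies (18) at all nearest points with $t<T$. □

Explicitly, if $(s,y,c')$ is settled and $(t,x,c)$ is nearest to it, the requirement is

$$s-t+\min\big\{H_p(ax,ay-ax,u):\ d_a(x)=0,\ ax\in C_p,\ W(t,ax)\le c,\ u\in U_p\big\}\le0.\tag{19}$$

For smooth $W$ and no events, (19) reduces at interior points to $\partial_tW+\min_uH_q(x,\nabla W,u)\le0$.

**Theorem VI.3.** *Let A0 and A1 hold and let $g$ be lower semicontinuous.*

*(i) If $t<T$ and $V(t,x)<\infty$, then $g(x(T))$ attains its minimum over the completed executions on $[t,T]$ starting from $x$, and this minimum is $V(t,x)$.*

*(ii) The restriction of $V$ to $[0,T]\times C$ is the least supersolution.*

*(iii) If all events are controlled, $C=X$, and $g$ is real-valued and continuous, then $V$ is the only supersolution which is nondecreasing along all executions and does not exceed $g$ at time $T$.*

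*Proof.* By Theorem IV.1, the final states of completed executions are exactly the points $x'$ in (10). This proves (i).

Let $(t,x,c)\in\operatorname{epi}V$, with $x\in C$ and $t<T$. Choose executions from $x$, with vanishing tolerance, whose final states tend to a minimizer $x'$ in (10). Any cluster point $(s,\bar x)$ of points on their arcs of positive duration satisfies $\bar x\in C$ and $(T-s,\bar x,x')\in\mathcal R$. Hence $V(s,\bar x)\le c$. The extended executions thus have vanishing tolerance for the flow domain $\operatorname{epi}V$, and part A above yields (19). So $V$ is a supersolution.

Now let $W$ be a supersolution and let $c=W(t,x)<\infty$. Apply steps 1–3 to $\operatorname{epi}W$, starting from $(t,x,c)$. Stop when either the clock or the selected nearest point has time coordinate $T$. In both cases the clock is within $\delta$ of $T$, and the extended state is within $\delta$ of $\operatorname{epi}W$.

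As $\delta\to0$, we obtain a point $\bar x$ with $(T-t,x,\bar x)\in\mathcal R$ and $W(T,\bar x)\le c$. The terminal condition supplies $a$ with $d_a(\bar x)=0$ and $g(a\bar x)\le c$. Appending $a$ to the chains shows that $V(t,x)\le c$. This proves (ii).

In the setting of (iii), $V$ is the infimum of $g(x(T))$ over ordinary executions. It therefore has the two stated properties, and any function with these properties is at most $V$. The reverse inequality is (ii). □

With $W=V$, steps 1–3 form a feedback rule whose limits, followed by a final transition, are optimal. The usual quasi-variational inequality does not determine $V$ when switching is free. For two locations joined in both directions by identity jumps, it is also satisfied by $V-(T-t)$, a function which (19) excludes.

## VII. Analytic Example

### A. Problem Statement

Consider the two water tanks of [14]. The levels $x_1,x_2$ drain at rates $v_1,v_2>0$, and one hose of rate $b>\max\{v_1,v_2\}$ serves either tank. Thus

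$$f_1=(b-v_1,\,-v_2),\qquad f_2=(-v_1,\,b-v_2),\qquad C_1=C_2=\mathbb R_+^2.$$

The hose moves to tank $i$ when $x_i=0$, and the jumps are identities. The classical execution remains in $\mathbb R_+^2$ throughout its hybrid time domain for every such $b$, although that domain may cover only a finite interval of time.

### B. The Results

Away from the origin, the argument of Corollary VI.2 gives (18). The origin is nearest to the points $y$ with $y_1,y_2\le0$, and these are settled when $|y|<1$. There (18) reads

$$v_1|y_1|+v_2|y_2|-b\max\{|y_1|,|y_2|\}\le0.$$

By Theorem VI.1, the motion can be continued over every horizon if and only if $b\ge v_1+v_2$. The condition thus distinguishes continuation in ordinary time from viability achieved by an accumulation of switchings.

## VIII. Mechanical Systems with Impacts and Transmissions

### A. Accumulating Impacts

Consider $\dot y=v$, $\dot v=F(y,v,u)$, with $F$ as in A0 and with constant inertia normalized to the identity. The flow domain is given by finitely many $C^1$ constraints $h_i(y)\ge0$. Assume that the gradients do not vanish where $h_i=0$, and let $n_i$ be the unit normals. Assume also that at every admissible $y$ some vector $\bar v$ satisfies $\langle n_i,\bar v\rangle\ge1$ for all active $i$.

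For each $\bar y$ with $h_i(\bar y)=0$, introduce an event with switching set $\{y=\bar y\}$ and jump

$$v\mapsto v+(1+\theta_i)\max\{0,-\langle n_i(\bar y),v\rangle\}\,n_i(\bar y),\qquad0\le\theta_i\le1.$$

This is Newton's law for one contact, and it satisfies A1.

At a fixed configuration, apply the active jumps cyclically. Each increases $\langle v,\bar v\rangle$ by at least its own length, while $|v|$ does not increase. The velocities therefore converge to a common fixed point, at which $\langle n_i,v\rangle\ge0$ for all active $i$. By the assumption on $\bar v$, this velocity is tangent to the admissible set.

Corollary VI.2 now gives completed executions over every horizon, through simultaneous and accumulating impacts. No separate law for multiple impacts is postulated.

If the constraints are affine and all $\theta_i<1$, one event per constraint suffices and A2 holds. Then (16) states that the reaction is a nonnegative combination of the normals at contacts with zero normal velocity. The usual contact conditions (see e.g. [26]) thus follow from the impact law, and they do not depend on the restitution coefficients.

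### B. A Transmission

Three shafts of unit inertia have speeds $\omega_1,\omega_2,\omega_3$, and a motor applies a torque $u\in[0,1]$ to the first. In location 1 a clutch locks the first two shafts. In location 2 the clutch is open, and the second shaft can drive the third through a freewheel. Thus

$$C_1=\{\omega_1=\omega_2\},\quad f_1=(u/2,u/2,0),\qquad C_2=\{\omega_2\le\omega_3\},\quad f_2=(u,0,0).$$

Switchings are controlled, and the jump into a location is the projection on its flow domain. Starting from rest, we minimize

$$J=\int_0^3\Big(\tfrac12u^2+\omega_1u\Big)dt-3\omega_3(3).$$

Neither location connects the motor to the third shaft. Corollary V.1, however, gives a sliding mode with state set $\{\omega_1=\omega_2\le\omega_3\}$. When all three speeds agree, (16) becomes $\dot\omega=\frac u3(1,1,1)$. In this mode the control $u=\frac12$ has cost $-\frac34$.

To see that it is optimal, put $m(t)=\int_0^tu\,ds$. All arcs and jumps preserve the relations $\omega_1\ge\omega_2\ge\omega_3$ and $\omega_1+\omega_2+\omega_3=m$. Hence $\omega_1\ge m/3\ge\omega_3$, and the Cauchy–Schwarz inequality gives

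$$J\ge\frac{m(3)^2}{6}+\frac{m(3)^2}{6}-m(3)\ge-\frac34.$$

By Theorem IV.1(ii), this bound extends to completed executions. Equality requires $u=\frac12$ and $\omega_3=m/3$ almost everywhere, whereas $\omega_3$ is constant on every arc. No finite switching sequence is therefore optimal, and the minimum is attained in the sliding mode.

## References

[1] A. Pakniyat and P. E. Caines, "On the Hybrid Minimum Principle," arXiv:1710.05521, 2017.

[2] H. J. Sussmann, "A maximum principle for hybrid optimal control problems," in *Proc. 38th IEEE Conf. Decision and Control*, 1999.

[3] M. Garavello and B. Piccoli, "Hybrid necessary principle," *SIAM J. Control Optim.*, vol. 43, 2005.

[4] M. S. Shaikh and P. E. Caines, "On the hybrid optimal control problem: Theory and algorithms," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, "Regularization of chattering phenomena via bounded variation controls," arXiv:1303.5796.

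[6] W. Clark and M. Oprea, "Optimality of Zeno executions in hybrid systems," arXiv:2210.01056.

[7] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[8] O. Hájek, "Discontinuous differential equations, I," *J. Differential Equations*, vol. 32, 1979.

[9] S. C. Bengea and R. A. DeCarlo, "Optimal control of switching systems," *Automatica*, vol. 41, 2005.

[10] R. G. Sanfelice, R. Goebel, and A. R. Teel, "Generalized solutions to hybrid dynamical systems," *ESAIM Control Optim. Calc. Var.*, vol. 14, 2008.

[11] J.-P. Aubin, J. Lygeros, M. Quincampoix, S. Sastry, and N. Seube, "Impulse differential inclusions: A viability approach to hybrid systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[12] M. S. Branicky, V. S. Borkar, and S. K. Mitter, "A unified framework for hybrid control: Model and optimal control theory," *IEEE Trans. Autom. Control*, vol. 43, 1998.

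[13] S. Dharmatti and M. Ramaswamy, "Hybrid control systems and viscosity solutions," *SIAM J. Control Optim.*, vol. 44, 2005.

[14] K. H. Johansson, M. Egerstedt, J. Lygeros, and S. Sastry, "On the regularization of Zeno hybrid automata," *Systems Control Lett.*, vol. 38, 1999.

[15] A. D. Ames, H. Zheng, R. D. Gregg, and S. Sastry, "Is there life after Zeno? Taking executions past the breaking (Zeno) point," in *Proc. American Control Conf.*, 2006.

[16] S. Dashkovskiy and P. Feketa, "Prolongation and stability of Zeno solutions to hybrid dynamical systems," arXiv:1507.01382.

[17] T. Westenbroek, H. Gonzalez, and S. S. Sastry, "A new solution concept and family of relaxations for hybrid dynamical systems," arXiv:1803.08092.

[18] E. Mostacciuolo, S. Trenn, and F. Vasca, "Averaging for switched DAEs: Convergence, partial averaging and stability," *Automatica*, vol. 82, 2017.

[19] D. Burgarth, P. Facchi, H. Nakazato, S. Pascazio, and K. Yuasa, "Quantum Zeno dynamics from general quantum operations," arXiv:1809.09570.

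[20] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, thesis, Orsay, 1972.

[21] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[22] J.-J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, vol. 26, 1977.

[23] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[24] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[25] S. Shelah, "The monadic theory of order," *Ann. of Math.*, vol. 102, 1975.

[26] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Arch. Ration. Mech. Anal.*, vol. 154, 2000.
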